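\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Proj}{\mathrm{Proj}}
\newcommand{\Ell}{\mathrm{Ell}}
\newcommand{\cF}{\mathcal F}
\newcommand{\Lm}{L_{\mathrm{mean}}}
\newcommand{\Ls}{L_{\mathrm{scale}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Hierarchical Clustering of Bounded Covariance Mixtures\\ with Optimal Pairwise Separation and Sample Size}
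\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\sum_i w_iP_i$ be a mixture on $\R^d$ in which $P_i$ has mean $\mu_i$ and covariance at most $\sigma_i^2I$. Diakonikolas, Kane, Lee and Pittas gave an efficient clustering algorithm for such mixtures. It needs separation of order $(\sigma_i+\sigma_j)/\sqrt\alpha$ and $\tilde O(d/\alpha^2)$ samples, where $\alpha$ is a known lower bound on all the weights. We improve both requirements to their optimal order.
\begin{itemize}[leftmargin=*]
\item A component $j$ is recovered as soon as its mean is at distance of order $\sigma_i/\sqrt{w_j}+\sigma_j/\sqrt{w_i}$ from every other mean $\mu_i$. The minimum weight plays no role, and the other components need not be separated from one another. Both terms are information-theoretically necessary.
\item With $O((d+\log(1/(\alpha\delta)))/\alpha)$ samples, all such components of weight at least $\alpha$ are recovered with probability $1-\delta$, and their means are estimated to within $O(\sigma_j)$.
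\end{itemize}
Since a flat clustering is not identifiable for general weights, the output is a single hierarchy that contains an approximation of each recovered component as a node. For nearly uniform weights we extract the flat clustering from it. The algorithm is deterministic, runs in polynomial time, takes only the target accuracy as a parameter, and tolerates an $\Omega(\alpha)$ fraction of adversarial corruptions.
\end{abstract}

\section{Introduction}

In mixture clustering one observes samples from $\mathcal D=\sum_{i=1}^k w_iP_i$ and tries to group them by the component that generated them. The basic question is how far apart the component means have to be. Spectral methods answer it well for Gaussian and other strongly concentrated components \cite{VW02,AM05,KSV05}. This paper is about the heavy-tailed case, where all that is known about $P_i$ is that its covariance is at most $\sigma_i^2I$ for an unknown $\sigma_i$.

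Suppose that every weight is at least $\alpha$. For equal weights, separation of order $\max_i\sigma_i/\sqrt\alpha$ suffices for efficient clustering \cite{DKKLT22}. Diakonikolas, Kane, Lee and Pittas \cite{DKLP23} replaced the largest standard deviation by those of the pair at hand, and allowed general weights. Their result, the strongest we know of in this setting, assumes
\begin{equation}\label{eq:old}
\|\mu_i-\mu_j\|\gg\frac{\sigma_i+\sigma_j}{\sqrt\alpha}\quad\text{for all }i\ne j,
\qquad n\gg\frac{d\log d+\log(1/(\alpha\delta))}{\alpha^2}.
\end{equation}

Condition \eqref{eq:old} still contains a global quantity. Take two components with identity covariance and weight about $1/2$, at a large constant distance from each other. They are easy to cluster. Now add a very remote third component of weight $\alpha$. The task is no harder, but \eqref{eq:old} asks the first two to move to distance $1/\sqrt\alpha$.

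\paragraph{Motivation: the right condition for a pair}
Suppose the means were known, and we assigned each sample to the nearest one. Let $\Delta_{ij}=\|\mu_i-\mu_j\|$. By Chebyshev's inequality, component $j$ loses an $O(\sum_i\sigma_j^2/\Delta_{ij}^2)$ fraction of its points, and it receives foreign mass $O(\sum_iw_i\sigma_i^2/\Delta_{ij}^2)$. The first quantity is small if $\Delta_{ij}\gg\sigma_j/\sqrt{w_i}$ for all $i$. The second is small compared with $w_j$ if $\Delta_{ij}\gg\sigma_i/\sqrt{w_j}$ for all $i$. So each standard deviation should be divided by the square root of the \emph{other} component's weight. This suggests a question:
\begin{quote}
\emph{Can an efficient algorithm that knows none of the parameters cluster at separation $\sigma_i/\sqrt{w_j}+\sigma_j/\sqrt{w_i}$, using about $d$ samples per component?}
\end{quote}
We show that it can.

\paragraph{Why list decoding is not enough}
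The algorithms of \cite{DKKLT22,DKLP23} start from list-decodable mean estimation, which finds $\mu_j$ only up to error $O(\sigma_j/\sqrt{w_j})$. The new separation can be far below this error. For example, a component with $\sigma_j=1$ and tiny weight may lie at constant distance from a heavy, tightly concentrated component. Candidate means of the usual accuracy do not tell these two apart, so no Voronoi partition built on them can be relied upon.

\subsection{Our results}

For general weights, the same distribution can be a well-separated mixture in several ways, so no flat clustering is correct for all of them \cite{DKLP23}. We therefore return a tree, as in \cite{BBV08,BLG14}. For a set of points $B$, let $\mu_B$ be its mean and $\sigma_B^2$ the largest eigenvalue of its covariance.

\begin{definition}[Hierarchy]\label{def:hier}
An $\eps$-hierarchy on $n$ points is a family of subsets, called nodes, any two of which are nested or disjoint. Each node $N$ has a core $B_N\subseteq N$ with $|B_N|\ge(1-\eps)|N|$. For every $\beta>0$, at most $101/(\eps\beta)$ nodes have size $\beta n$ or more.
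\end{definition}

An $\eta$-corruption of a sample is obtained by an adversary who inspects it and replaces up to $\eta n$ points arbitrarily. We identify points with their indices, and $S_j$ denotes those drawn from $P_j$ before corruption.

\begin{theorem}[Main result]\label{thm:main}
Let $\eps\in(0,1/100]$ and $C_\eps=(100/\eps)^{20}$. Given only $\eps$ and $n$ points in $\R^d$, Algorithm~\ref{alg:main} deterministically computes an $\eps$-hierarchy in polynomial time, with the following guarantee.

Let $\mathcal D=\sum_{i=1}^kw_iP_i$, where $P_i$ has mean $\mu_i$ and covariance at most $\sigma_i^2I$. Let $\alpha\in(0,1]$ and $\delta\in(0,1/2)$. Suppose the input is an $(\eps\alpha/1000)$-corruption of
\[ n\ge C_\eps\,\frac{d+\log(1/(\alpha\delta))}{\alpha} \]
independent samples from $\mathcal D$. Then with probability at least $1-\delta$, for every $j$ such that $w_j\ge\alpha$ and
\begin{equation}\label{eq:sep}
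\|\mu_i-\mu_j\|>C_\eps\Big(\frac{\sigma_i}{\sqrt{w_j}}+\frac{\sigma_j}{\sqrt{w_i}}\Big)\qquad\text{for all }i\ne j,
\end{equation}
there is a node $N$ with
\begin{enumerate}[leftmargin=*]
\item $|N\triangle S_j|\le\eps|S_j|$;
\item $\|\mu_{B_N}-\mu_j\|\le400\sigma_j$ and $\sigma_{B_N}\le400\sigma_j$.
\end{enumerate}
\end{theorem}

Fix $\eps$ to be a constant. Condition \eqref{eq:sep} follows from the separation in \eqref{eq:old}, and it can be weaker by a factor of order $1/\sqrt\alpha$. The sample size is smaller by a factor of order at least $1/\alpha$. The guarantee is also local. The components other than $j$ may overlap one another, and they may be arbitrarily light or numerous. Since $\alpha$ is not an input, one hierarchy serves all admissible $\alpha$.

For nearly uniform weights the hierarchy can be flattened. This gives the uniform-weight theorem of \cite[Theorem~1.1]{DKLP23} with the smaller sample size.

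\begin{corollary}[Nearly uniform weights]\label{cor:flat}
In the setting of Theorem~\ref{thm:main}, suppose that all $w_i\in[\alpha,1.9\alpha]$ and that $\|\mu_i-\mu_j\|>C_\eps(\sigma_i+\sigma_j)/\sqrt\alpha$ for all $i\neq j$. Given also $\alpha$, a polynomial-time algorithm outputs, with probability at least $1-\delta$, exactly $k$ disjoint sets. Suitably ordered, they satisfy $|B_j\triangle S_j|\le3\eps|S_j|$ and $\|\mu_{B_j}-\mu_j\|\le400\sigma_j$.
\end{corollary}

Section~\ref{sec:lower} shows that \eqref{eq:sep} is tight up to a constant factor for all standard deviations and all pairs of weights up to $1/8$. It also shows that the sample size is tight, given that the means are to be estimated.

\begin{remark}[Comparison of outputs]
For general weights, \cite{DKLP23} returns a refinement: $O(1/\alpha)$ pieces that can be merged, in an unknown way, into the true clusters. Our nodes of size at least $\alpha n/2$ also cut the data into $O(1/\alpha)$ pieces with this property, and in addition each true cluster is itself a node. We do not reproduce every feature of their output. Their pieces are all large and mutually separated, and contain at most $0.03\alpha n$ foreign points per cluster, whereas our error is relative to $|S_j|$. Their admissible corruption rate $0.01\alpha$ also has a better constant than ours. We have not optimized constants.
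\end{remark}

\subsection{Technical overview}

Fix a component with weight $w$, mean $\mu$ and standard deviation $\sigma$, and let $\Delta$ be the distance from $\mu$ to the nearest other mean. Two consequences of \eqref{eq:sep} drive the algorithm.

First, the component is cut off from the rest of the data by an ellipsoid $\{x:(x-\mu)^\top Q(x-\mu)<1\}$ with $\sigma^2\tr Q\ll1$. Once $\mu$ is known to within $\Delta/20$, a semidefinite program finds such an ellipsoid.

Second, if $\Delta$ is below the list-decoding error, then the nearest neighbor has weight $\gg\sigma^2/\Delta^2$ and is very tight. List decoding locates this neighbor, which gives a point within $O(\Delta)$ of $\mu$. Starting from there, we project out all nearby heavy components. A single convex program then removes the distant components by an ellipsoid, while forcing what remains to be low rank plus small noise. The low-rank part reveals $\mu$ to within $\Delta/20$.

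This yields polynomially many candidate sets, among them the true clusters. The candidates can cross one another, and we must fit the true ones into one tree without knowing which they are. We ask each candidate of scale $s$, whose ellipsoid has least semi-axis at least $D$, to point to data of mass $\gg s^2/D^2$ in its vicinity. A true cluster can do so, using either itself or its heavy neighbor. After a greedy pruning these masses are almost disjoint, so
\[ \sum s^2/D^2\ll1\quad\text{over the surviving candidates of each scale } s. \]
This packing inequality lets each survivor give up all its points that lie in the ellipsoids of unrelated survivors of equal or larger scale, at a small total cost. Majority-vote merging then builds the tree, and errors do not accumulate with depth.

The sample size improves because we never need a cluster to be stable after deleting only $\alpha n$ points. A constant fraction of the target may be discarded. For the other points we mainly use one pooled covariance bound and one halfspace condition each.

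\subsection{Related work}

\paragraph{Mixture models}
The closest work is \cite{DKLP23}. From it we take the enumeration of scales, the use of list decoding at every scale, and the order of processing by increasing scale. The low-rank constraint in our program \eqref{eq:prog} is a relative of its Ky Fan norm constraint.

Separation conditions involving the weights of the pair go back to Achlioptas and McSherry \cite{AM05}. They classify all points of a Gaussian or log-concave mixture, at separation $(\sigma_i+\sigma_j)/\sqrt{\min(w_i,w_j)}$ plus a concentration term that grows with $k$. Awasthi and Sheffet \cite{AS12}, improving on \cite{KK10}, need no concentration. In our setting their condition is of order $\sqrt k\max_\ell\sigma_\ell/\sqrt{\min(w_i,w_j)}$ in the worst case. The algorithm of \cite{BKK22} needs separation $(\sigma_i+\sigma_j)\poly(1/\alpha,\log n)$ and a structural assumption on the clusters. Smaller separations are possible with control of higher moments \cite{HL18,KSS18,HT26}, which we do not assume.

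\paragraph{Robust statistics and hierarchies}
List-decodable mean estimation was introduced algorithmically in \cite{CSV17}. We use a variant of the subspace filter of \cite{DKKLT21}. Our covariance bound for samples uses the barrier method of \cite{BSS12}, as do \cite{SV13,CSV17}. Dmitriev et al.\ \cite{DBT24} obtain mean estimates whose error adapts to each weight, even with many outliers, but their separation depends on the minimum weight and their components share a common scale. Recovering a ground truth inside a tree is the model of \cite{BBV08,BLG14}, where the assumptions concern pairwise similarities of points.

\subsection{Organization}
Section~\ref{sec:prelim} states the deterministic conditions, and Section~\ref{sec:alg} states the algorithm. Sections~\ref{sec:means}--\ref{sec:tree} analyze its three stages, which Section~\ref{sec:overall} combines. Section~\ref{sec:flat} proves Corollary~\ref{cor:flat}, and Section~\ref{sec:lower} gives the lower bounds.

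\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
The input is $X$, with $|X|=n$. Throughout,
\[ \gamma=\eps/100\le10^{-4},\qquad C=\gamma^{-10},\qquad\text{so that } C_\eps=C^2 . \]
We write $\|y\|_Q=(y^\top Qy)^{1/2}$ for $Q\succeq0$, and $u(B)=\sum_{x\in B}u_x$ for weights $u\in[0,1]^X$. Powers of two may have negative exponents. We work with real arithmetic and treat eigendecompositions and semidefinite programs as solvable in polynomial time.

A set $B$ has \emph{spread at most $s$ about $c$} if $\frac1{|B|}\sum_{x\in B}(x-c)(x-c)^\top\preceq s^2I$. We use the next fact constantly. It follows from the inequalities of Markov and Cauchy--Schwarz.

\begin{fact}\label{fact:spread}
Let $B$ have spread at most $s$ about $c$. The average of $\|x-c\|_Q^2$ over $B$ is at most $s^2\tr Q$, so at most an $s^2\tr Q/t^2$ fraction of $B$ has $\|x-c\|_Q\ge t$. If $u(B)\ge|B|/2$, the $u$-weighted mean of $B$ is within $\sqrt2s$ of $c$.
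\end{fact}

\subsection{Deterministic conditions and useful facts}

\begin{definition}[Isolated set]\label{def:iso}
For nonempty $G\subseteq X$, let $m=|G|$, $w=m/n$ and $\mu=\mu_G$. Let $\sigma$ be the power of two in $[\sigma_G,2\sigma_G)$, or $0$ if $\sigma_G=0$. The set $G$ is \emph{isolated} if all but $\gamma m$ points of $X\setminus G$ can be divided into sets $O_i$, with associated vectors $\mu_i\neq\mu$ and weights $w_i>0$ satisfying $\sum_iw_i\le1$, so that the following hold with $\Delta_i=\|\mu_i-\mu\|$.
\begin{enumerate}[label=\textup{(I\arabic*)},leftmargin=*]
\item\label{I1} $\Delta_i\ge C\sigma/\sqrt{w_i}$.
\item\label{I2} $|\ip{x-\mu_i}{\mu_i-\mu}|\le\Delta_i^2/C$ for all $x\in O_i$.
\item\label{I3} $\sum_i\sum_{x\in O_i}(x-\mu_i)(x-\mu_i)^\top/\Delta_i^2\preceq(m/C^2)I$.
\item\label{I4} If $w_i\ge2w$, some $G_i\subseteq X$ with $|G_i|\ge w_in/2$ has spread at most $\sqrt w\,\Delta_i/C$ about $\mu_i$.
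\end{enumerate}
We put $\Delta=\min_i\Delta_i$, which is $\infty$ if there are no indices. Note that $\Delta\ge C\sigma$.
\end{definition}

The next two lemmas are proved in Appendix~\ref{app}.

\begin{lemma}[Samples are isolated]\label{lem:sample}
In the setting of Theorem~\ref{thm:main}, the following holds with probability at least $1-\delta$ for every $j$ that satisfies $w_j\ge\alpha$ and \eqref{eq:sep}. There is an isolated set $G\subseteq S_j$, whose vectors $\mu_i$ are the other means of the mixture, such that $|S_j\setminus G|\le\gamma|G|$, $\,|G|\in[1-\gamma,1+\gamma]\,w_jn$, and $G$ has spread at most $4\sigma_j$ about $\mu_j$.
\end{lemma}

\begin{lemma}[List decoding; cf.\ \cite{DKKLT21}]\label{lem:sub}
There is a deterministic polynomial-time procedure $\textsc{Subspace}(X',\beta,s)$, for $\beta\in(0,1]$ and $s>0$, that returns a linear subspace $W$ with $\dim W\le9/\beta$ and the following property. Whenever $B\subseteq X'$ has size at least $\beta|X'|$ and spread at most $s$ about a point $c$, some $x\in B$ satisfies $\|\Proj_Wx-c\|\le6s/\sqrt\beta$.
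\end{lemma}

The following lemma is our main way of using isolation.

\begin{lemma}[Separating ellipsoid]\label{lem:ell}
Let $G$ be isolated, $c\in\R^d$ and $\rho>0$. Let $J$ be a set of indices such that $\|\mu_i-c\|\ge\rho$ and $\|c-\mu\|\le(100/\gamma)\|\mu_i-c\|$ for all $i\in J$. Then there is $Q^*\succeq0$ with
\[ \tr Q^*\le8\sum_{i\in J}\|\mu_i-c\|^{-2}\le\frac1{C\sigma^2},\qquad\|Q^*\|_\op\le\frac8{\rho^2}, \]
such that $\|x-c\|_{Q^*}\ge1$ for all but $m/C$ points of $\bigcup_{i\in J}O_i$. In particular, if $J$ contains all indices, every $u\in[0,1]^X$ satisfies
\begin{equation}\label{eq:leak}
u(X\setminus G)\le(\gamma+1/C)m+\sum_{x\in X}u_x\|x-c\|_{Q^*}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $a_i=\mu_i-c$. Both $\|c-\mu\|$ and $\Delta_i$ are at most $\gamma^{-2}\|a_i\|$. Apply \ref{I3} in the direction of $\mu-c$. For all but $m/C$ points $x\in O_i$, counted over all $i$, we get $|\ip{x-\mu_i}{\mu-c}|\le\|\mu-c\|\Delta_i/\sqrt C$. For these points, when $i\in J$, \ref{I2} gives
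\[
\ip{x-c}{a_i}=\|a_i\|^2+\ip{x-\mu_i}{\mu_i-\mu}+\ip{x-\mu_i}{\mu-c}
\ge\big(1-\gamma^{-4}(C^{-1}+C^{-1/2})\big)\|a_i\|^2\ge\tfrac12\|a_i\|^2 .
\]
Let $A_i=a_ia_i^\top/\|a_i\|^4$ and $f(t)=t/(1+\rho^2t)$, and set $Q^*=8f(\sum_{i\in J}A_i)$. As $f$ is operator monotone and $\|A_i\|_\op\le\rho^{-2}$, we have $Q^*\succeq8f(A_i)\succeq4A_i$. Hence $\|x-c\|_{Q^*}\ge1$ for the points above. The bounds on $Q^*$ follow from $f(t)\le\min(t,\rho^{-2})$. Finally, \ref{I1} gives $8\sum_J\|a_i\|^{-2}\le8\gamma^{-4}/(C\sigma)^2\le1/(C\sigma^2)$.
\end{proof}

Let $\Ell(c,\sigma,\lambda)$ denote the convex program
\[ \text{minimize}\ \sum_{x\in X}\big(1-\|x-c\|_Q^2\big)_+\quad\text{subject to}\quad Q\succeq0,\ \ \tr Q\le\frac1{C\sigma^2},\ \ \|Q\|_\op\le\lambda . \]
Lemma~\ref{lem:ell} with $\rho=0.95\Delta$ gives the following.

\begin{corollary}\label{cor:ell}
If $G$ is isolated, $\sigma>0$, $\|c-\mu\|\le\Delta/20$ and $\lambda\ge9/\Delta^2$, then $\Ell(c,\sigma,\lambda)$ has value at most $(1+2\gamma)m$.
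\end{corollary}

\section{Main algorithm and result}\label{sec:alg}

The covariance of $G$ equals $\frac1{2m^2}\sum_{x,y\in G}(x-y)(x-y)^\top$, so $\operatorname{diam}(G)/n\le\sigma_G\le\operatorname{diam}(G)$. As in \cite{DKLP23}, we can therefore enumerate the scales. The list in the first step below contains the parameter $\sigma$ of every isolated set with $\sigma>0$.

\begin{algorithm}[h]
\caption{Hierarchical clustering}\label{alg:main}
\begin{enumerate}[leftmargin=*]
\item Let $\Ls$ consist of the powers of two that lie in $[\|x-y\|/n,\,2\|x-y\|]$ for some $x,y\in X$.
\item Let $\Lm$ be the union of the outputs of Algorithm~\ref{alg:means} over all $\sigma\in\Ls$ and $m\in[n]$.
\item Compute a family $\cF$ of certificates by Algorithm~\ref{alg:cert}.
\item Return the hierarchy that Algorithm~\ref{alg:tree} builds from $\cF$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[Deterministic version of Theorem~\ref{thm:main}]\label{thm:det}
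On every input $X$, Algorithm~\ref{alg:main} runs in polynomial time and returns an $\eps$-hierarchy in which $|N\setminus B_N|\le30\gamma|N|$ for all nodes. For every isolated $G\subseteq X$, some node $N$ has $|N\triangle G|\le60\gamma|G|$ and $\sigma_{B_N}\le65\sigma_G$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:det} to the set $G$ of Lemma~\ref{lem:sample}. Then $|N\triangle S_j|\le61\gamma|G|\le\eps|S_j|$ and $\sigma_{B_N}\le260\sigma_j$. The set $B_N\cap G$ is at least half of $B_N$ and at least half of $G$. Fact~\ref{fact:spread} thus gives $\|\mu_{B_N}-\mu_j\|\le\sqrt2(260+4)\sigma_j\le400\sigma_j$.
\end{proof}

In Sections~\ref{sec:means} and~\ref{sec:cert} we fix an isolated set $G$ with $\sigma>0$ and use the notation of Definition~\ref{def:iso}.

\section{Candidate means via convex programming}\label{sec:means}

Given $\sigma,m,r$, a subspace $W$ and a point $\nu_0\in W$, let $\Pi=\Proj_{W^\perp}$. Consider the following convex program in $u\in[0,1]^X$, $Q\succeq0$ and $Y\succeq0$:
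\begin{equation}\label{eq:prog}
\begin{gathered}
\tr Q\le\frac1{C\sigma^2},\qquad\|Q\|_\op\le\frac1{36r^2},\qquad\sum_{x\in X}\big(1-u_x-\|x-\nu_0\|_Q^2\big)_+\le\frac m8,\\
\sum_{x\in X}u_x\Pi xx^\top\Pi\preceq\frac{mr^2}CI+Y,\qquad\tr Y\le\frac{mr^4}{C\sigma^2}.
\end{gathered}
\end{equation}
The first line says that almost every point is either kept by $u$ or excluded by the ellipsoid. The second says that the kept points are low rank plus small noise.

\begin{algorithm}[h]
\caption{Candidate means for given $\sigma$ and $m$}\label{alg:means}
\begin{enumerate}[leftmargin=*]
\item Put $w=m/n$, $r_0=120\sigma/\sqrt w$ and $W_0=\textsc{Subspace}(X,w,\sigma)$. Record the \emph{seeds} $(\Proj_{W_0}x,r_0)$ for $x\in X$.
\item For each $r\in\{r_0/2,r_0/4,\dots\}$ with $\beta:=C\sigma^2/r^2\le1$, let $W=\textsc{Subspace}(X,\beta,20r\sqrt w/C)$. For each $\nu_0\in\Proj_W(X)$ for which \eqref{eq:prog} is feasible:
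\begin{enumerate}
\item Take a solution. Let $V$ be spanned by $W$ and the eigenvectors of $Y$ with eigenvalue above $mr^2/\sqrt C$.
\item Record the seeds $(\Proj_Vx,r)$ for $x\in X$.
\end{enumerate}
\item For each seed $(\nu,r)$, let $Q$ solve $\Ell(\nu,\sigma,9/r^2)$. Put $X'=\{x\in X:\|x-\nu\|_Q^2\le1/2\}$ and $W'=\textsc{Subspace}(X',1/6,\sqrt2\sigma)$. Output $\Proj_{W'}x$ for all $x\in X'$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:seed}
When Algorithm~\ref{alg:means} is run with the parameters $\sigma,m$ of $G$, some seed $(\nu,r)$ has $r\le\Delta$ and $\|\nu-\mu\|\le r/20$.
\end{lemma}

\begin{proof}
If $\Delta\ge r_0$, the first step provides such a seed by Lemma~\ref{lem:sub}. Otherwise consider the iteration with $r\le\Delta<2r$. Since $C\sigma/2\le r\le r_0$, we have $w\le\beta\le1$, so this iteration takes place. Call an index $i$ \emph{near} if $\Delta_i\le20r$, and \emph{far} otherwise.

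\textbf{Near components.} For near $i$, \ref{I1} gives $w_i\ge C\beta/400\ge2\beta\ge2w$. By \ref{I4} and Lemma~\ref{lem:sub}, some point of $\Proj_W(X)$ is within distance
\[ e:=\frac{120r}C\sqrt{w/\beta}\le r \]
of $\mu_i$. In particular $\|\Pi\mu_i\|\le e$. The nearest index is near, so some $\nu_0\in\Proj_W(X)$ has $\|\nu_0-\mu\|\le3r$. Fix this $\nu_0$, and note that $\|\Pi\mu\|\le3r$.

\textbf{Feasibility.} Far indices satisfy $\|\mu_i-\nu_0\|\ge17r$. Apply Lemma~\ref{lem:ell} to them with $c=\nu_0$ and $\rho=17r$, and take $Q=Q^*$. Let $u$ be the indicator of $G\cup\bigcup_{i\text{ near}}O_i$. The first line of \eqref{eq:prog} holds, because at most $(\gamma+1/C)m$ points contribute to the sum.

For the second line, split each kept point into its center ($\mu$ or $\mu_i$) and its deviation, and use $(a+b)(a+b)^\top\preceq2aa^\top+2bb^\top$. By \ref{I3}, the deviations contribute at most $2(m\sigma^2+400mr^2/C^2)I\preceq(mr^2/C)I$. The centers contribute
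\[ Y=2m\,\Pi\mu\mu^\top\Pi+2\sum_{i\text{ near}}|O_i|\,\Pi\mu_i\mu_i^\top\Pi . \]
Using $r\ge C\sigma/2$ and the value of $\beta$,
\[ \tr Y\le18mr^2+2ne^2\le\frac{72\,mr^4}{C^2\sigma^2}+\frac{28800\,mr^4}{C^3\sigma^2}\le\frac{mr^4}{C\sigma^2}. \]

\textbf{Rounding.} Let $(u,Q,Y)$ be any solution. Then
\[ m-u(G)\le\frac m8+\sum_{x\in G}\|x-\nu_0\|_Q^2\le\frac m8+m\Big(\frac1C+\frac9{36}\Big)\le\frac m2 . \]
So the $u$-weighted mean $\bar x$ of $G$ is within $\sqrt2\sigma$ of $\mu$. A unit vector $v\perp V$ has $\Pi v=v$, and hence $\sum_xu_x\ip xv^2\le2mr^2/\sqrt C$. It follows that $|\ip{\bar x}v|\le2rC^{-1/4}$, and so $\mu$ is within $2rC^{-1/4}+\sqrt2\sigma$ of $V$. Moreover
\[ \dim V\le\frac9\beta+\frac{r^2}{\sqrt C\sigma^2}\le\frac{2r^2}{\sqrt C\sigma^2}, \]
so some $x\in G$ has $\|\Proj_V(x-\mu)\|\le\sqrt2\,rC^{-1/4}$. For this point, $\|\Proj_Vx-\mu\|\le4rC^{-1/4}\le r/20$.
\end{proof}

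\begin{lemma}\label{lem:mean}
Some $c\in\Lm$ satisfies $\|c-\mu\|\le21\sigma$.
\end{lemma}

\begin{proof}
Consider the last step for the seed of Lemma~\ref{lem:seed}. Each point of $X'$ contributes at least $1/2$ to the objective, so $|X'|\le3m$ by Corollary~\ref{cor:ell}. The average of $\|x-\nu\|_Q^2$ over $G$ is at most $1/C+9/400\le1/4$, so $|G\cap X'|\ge m/2$. Thus $G\cap X'$ is at least a sixth of $X'$ and has spread at most $\sqrt2\sigma$ about $\mu$. Lemma~\ref{lem:sub} gives error at most $6\sqrt{12}\,\sigma\le21\sigma$.
\end{proof}

\section{Certificates and their pruning}\label{sec:cert}

\begin{definition}[Certificate]\label{def:cert}
A certificate is a nonempty set $T\subseteq X$ together with a center $c\in\Lm$, a scale $s$, a width $D$, and a matrix $Q\succeq0$. Here $s$ and $D$ are powers of two. Write
\[ \phi(x)=\|x-c\|_Q,\qquad E=\{x\in X:\phi(x)<1\},\qquad b=\frac{s^2}{\gamma^2D^2}. \]
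We require:
\begin{enumerate}[label=\textup{(C\arabic*)},leftmargin=*]
\item\label{C1} $T$ has spread at most $s$ about $c$.
\item\label{C2} $\tr Q\le\gamma^2/s^2$, $\ \|Q\|_\op\le1/D^2$, and $|E|\le(1+8\gamma)|T|$.
\item\label{C3} $|T|\le bn$, and there is a \emph{backing} $u\in[0,1]^X$ with $u(X)=bn/8$ such that the following holds for every $c'\in\Lm$ with $\|c'-c\|\ge12D/\gamma$. The points at least as close to $c'$ as to $c$ carry at most a $16s^2/\|c'-c\|^2$ fraction of $u(X)$.
\end{enumerate}
\end{definition}

The existence of a backing is a linear program. We refer to a certificate by its set, and write $c_T,s_T,\phi_T$ and so on for the attached data. Certificates $T,T'$ of the same scale are \emph{twins} if $\phi_T(c_{T'})<1/2$ and $\phi_{T'}(c_T)<1/2$.

\begin{algorithm}[h]
\caption{Constructing and pruning certificates}\label{alg:cert}
\begin{enumerate}[leftmargin=*]
\item\label{st:make} For all $c\in\Lm$, $\sigma\in\Ls$, $m\in[n]$, put $s=32\sigma$. For all powers of two $D\in[s,s\sqrt n/\gamma]$:
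\begin{enumerate}
\item Maximize $v(X)$ over $v\in[0,1]^X$ subject to $\sum_xv_x(x-c)(x-c)^\top\preceq442\sigma^2mI$. Average $v$ over coincident points, and let $T=\{x:v_x\ge1/2\}$.
\item Let $Q$ be $1/\gamma$ times a solution of $\Ell(c,\sigma,\gamma/D^2)$.
\item Record $(T,c,s,D,Q)$ if it is a certificate.
\end{enumerate}
\item\label{st:greedy} For each pair $(s,D)$, scan the certificates with these parameters in order of decreasing $|T|$. Keep one if its center is more than $24D/\gamma$ away from the centers of those already kept for this pair.
\item\label{st:twin} Return a maximal subfamily $\cF$ of the kept certificates that contains no twins.
\end{enumerate}
\end{algorithm}

We first show that $G$ is represented in $\cF$. We then prove the packing inequality.

\begin{lemma}[Isolated sets survive]\label{lem:survive}
Some $T\in\cF$ has scale $32\sigma$ and satisfies $|T\triangle G|\le24\gamma m$.
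\end{lemma}

\begin{proof}
Take $c$ from Lemma~\ref{lem:mean} and $s=32\sigma$. Let $D$ be the largest power of two such that
\[ D\le\gamma\Delta\qquad\text{and}\qquad b\ge2w . \]
The value $s$ meets both conditions, and the second forces $D\le s\sqrt n/\gamma$. So step~\ref{st:make} tries this $D$. We will use the following observation twice:
\begin{equation}\label{eq:heavy}
\Delta_i\le26D/\gamma\quad\Longrightarrow\quad G_i\text{ exists, }|G_i|\ge4bn,\text{ and }G_i\text{ has spread at most }s\text{ about }\mu_i .
\end{equation}
Indeed, \ref{I1} gives $w_i\ge C^2\gamma^4b/(26\cdot32)^2\ge8b\geq 2w$. So \ref{I4} applies, with spread at most $26\sqrt b\,D/(\gamma C)=26s/(\gamma^2C)\le s$.

\textbf{A certificate is recorded.} The set $G$ has spread at most $\sqrt{442}\,\sigma$ about $c$, so $v(X)\ge m$. Since $\|c-\mu\|\le\Delta/20$, inequality \eqref{eq:leak} applies and gives $v(X\setminus G)\le\gamma m+443m/C\le1.5\gamma m$. Therefore $|T\setminus G|\le3\gamma m$ and $|G\setminus T|\le3\gamma m$. The squared spread of $T$ about $c$ is at most $884\sigma^2/(1-3\gamma)\le s^2$, which is \ref{C1}.

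We have $\tr Q\le1024/(\gamma Cs^2)\le\gamma^2/s^2$ and $\|Q\|_\op\le1/D^2$. Each point of $E$ contributes at least $1-\gamma$ to the objective of $\Ell(c,\sigma,\gamma/D^2)$, and $\gamma/D^2\ge9/\Delta^2$. Corollary~\ref{cor:ell} gives $|E|\le(1+2\gamma)m/(1-\gamma)\le(1+8\gamma)|T|$. This is \ref{C2}.

For \ref{C3}, note that $|T|\le2m\le bn$. By maximality of $D$, either $b<8w$ or $\Delta<2D/\gamma$. In the first case let $B=G$ and $c_0=c$. In the second let $B=G_i$ and $c_0=\mu_i$ for the nearest index $i$, using \eqref{eq:heavy}. Either way $|B|\ge bn/8$, the set $B$ has spread at most $s$ about $c_0$, and $\|c_0-c\|\le3D/\gamma$. Let $u$ be uniform on $B$ with total $bn/8$. Suppose $R=\|c'-c\|\ge12D/\gamma$. A point $x$ at least as close to $c'$ as to $c$ has $\ip{x-c_0}{(c'-c)/R}\ge R/2-R/4$. At most a $16s^2/R^2$ fraction of $B$ does, so $u$ is a backing.

\textbf{Step~\ref{st:greedy}.} Some kept certificate $T'$, possibly $T$ itself, has the same $s$ and $D$, has $|T'|\ge|T|$, and has center $c'$ with $\|c'-c\|\le24D/\gamma$. Thus $\|c'-\mu\|\le25D/\gamma$.

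We claim that $\|c'-\mu_i\|\ge D/2$ for every $i$. If not, then $\phi_{T'}(\mu_i)<1/2$ and \eqref{eq:heavy} applies to $i$. By Fact~\ref{fact:spread}, all but a $4\gamma^2$ fraction of $G_i$ then lies in $E_{T'}$. So $|E_{T'}|\ge3bn\ge3|T'|$, contradicting \ref{C2}.

By the claim, Lemma~\ref{lem:ell} applies at $c'$ to all indices. Inequality \eqref{eq:leak} gives $|T'\setminus G|\le(\gamma+1/C)m+1024|T'|/C$. Hence $|T'|\le2m$ and $|T'\setminus G|\le2\gamma m$. As $|T'|\ge(1-3\gamma)m$, we obtain $|T'\triangle G|\le7\gamma m$.

\textbf{Step~\ref{st:twin}.} If $T'\notin\cF$, it has a twin $T''\in\cF$. By Fact~\ref{fact:spread}, the set $E_{T'}$ contains all but a $\gamma^2$ fraction of $T'$ and all but a $4\gamma^2$ fraction of $T''$. With \ref{C2} this gives
\[ |T''\setminus T'|\le4\gamma^2|T''|+(8\gamma+\gamma^2)|T'|, \]
and the same holds with the roles exchanged. So $|T''|\le1.01m$ and $|T'\triangle T''|\le17\gamma m$.
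\end{proof}

\begin{lemma}[Packing]\label{lem:pack}
For every input $X$ and every scale $s$, we have $\sum_{T\in\cF:\,s_T=s}s^2/D_T^2\le16\gamma^2$.
\end{lemma}

\begin{proof}
We must show that $\sum b_T\le16$. Each $b_T$ is at most $8$, because a backing has mass at most $n$. If the claim fails, some subfamily of scale $s$ therefore has $\Sigma:=\sum b_T\in(16,24]$. Fix a backing $u^T$ for each member, and let $U_T=b_Tn/8$.

Consider two members with $D_T\le D_{T'}$, and let $R=\|c_T-c_{T'}\|$. We bound their overlap $\sum_x\min(u^T_x,u^{T'}_x)$ and charge it to $T$.

If $R\ge12D_{T'}/\gamma$, then \ref{C3} applies in both directions. The overlap is at most
\[ 16(s^2/R^2)(U_T+U_{T'})\le\gamma^4b_{T'}U_T . \]
If $R<12D_{T'}/\gamma$, bound the overlap by $U_{T'}=(D_T/D_{T'})^2U_T$. By step~\ref{st:greedy}, a given $T$ has no such partner of its own width, and at most one of each larger width. These overlaps thus total at most $U_T(1/4+1/16+\cdots)=U_T/3$.

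For any numbers in $[0,1]$, their sum minus the sum of their pairwise minima is at most $1$. Summing this over $x\in X$ gives
\[ n\ge\sum_TU_T\big(1-\tfrac13-\gamma^4\Sigma\big)\ge0.6\,\Sigma n/8>n, \]
a contradiction.
\end{proof}

\section{Merging certificates into a hierarchy}\label{sec:tree}

This section uses only Definition~\ref{def:cert}, Lemma~\ref{lem:pack} and the absence of twins. For $T,U\in\cF$ with $s_T\le s_U$, say that $T$ is \emph{outside} $U$ if $\phi_U(c_T)\ge1/2$. Define the trimmed set
\[ T^\circ=\{x\in T:\ \phi_T(x)\le1/4,\ \text{ and }\phi_U(x)>1/4\text{ whenever $T$ is outside $U$}\}. \]
By construction, $T^\circ$ never separates coincident points.

\begin{lemma}[Trimming]\label{lem:trim}
Every $T\in\cF$ has $|T^\circ|\ge(1-\gamma)|T|$. If $T$ is outside $U$, then $T^\circ\cap U^\circ=\emptyset$. In particular, the trimmed sets of one scale are pairwise disjoint.
\end{lemma}

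\begin{proof}
The second claim is immediate. The third follows because $\cF$ has no twins.

The condition $\phi_T\le1/4$ removes at most a $16\gamma^2$ fraction of $T$. Now let $T$ be outside $U$, and put $g=Q_U(c_T-c_U)/\phi_U(c_T)$. Then $\|g\|\le1/D_U$. By Cauchy--Schwarz, a point with $\phi_U(x)\le1/4$ satisfies
\[ \ip g{c_T-x}=\phi_U(c_T)-\ip g{x-c_U}\ge\phi_U(c_T)-\phi_U(x)\ge1/4 . \]
By \ref{C1}, such points make up at most a $16s_T^2/D_U^2$ fraction of $T$. Sum over $U$ one scale at a time, using Lemma~\ref{lem:pack}. The total fraction removed is at most
\[ 16\gamma^2+16\cdot16\gamma^2\sum_{t\ge0}4^{-t}\le358\gamma^2\le\gamma. \qedhere \]
\end{proof}

\begin{algorithm}[h]
\caption{Majority-vote merging}\label{alg:tree}
\begin{enumerate}[leftmargin=*]
\item Start a forest whose leaves are the classes of coincident points of $X$. Each leaf is its own core.
\item For each $U\in\cF$, in order of increasing scale:
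\begin{enumerate}
\item Let $M$ be the union of the current roots $N$ with $|N\cap U^\circ|>|N|/2$.
\item If $|M|\ge(1+\gamma)|N|$ for each of these roots, make $M$ their parent, with core $B_M=M\cap U^\circ$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{lemma}[Merging]\label{lem:tree}
Algorithm~\ref{alg:tree} returns an $\eps$-hierarchy in which $|N\setminus B_N|\le30\gamma|N|$ for every node. For each $U\in\cF$, some node $N$ has $|N\triangle U|\le28\gamma|U|$ and $\sigma_{B_N}\le1.01s_U$.
\end{lemma}

\begin{proof}
For a node $N$ created by a certificate $T$, write $N^\circ=T^\circ$. For a leaf, write $N^\circ=N$. Thus $B_N=N\cap N^\circ$. We show by induction that
\begin{equation}\label{eq:ind}
|M\triangle U^\circ|\le25\gamma|U|
\end{equation}
in the iteration for $U$. By Lemma~\ref{lem:trim}, this implies $|M\setminus U^\circ|\le30\gamma|M|$. So we may assume that all existing nodes satisfy $|N\cap N^\circ|\ge0.9|N|$.

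\textbf{Coloring.} Color an earlier certificate blue if it is outside $U$, and red otherwise. A node created by a certificate gets that certificate's color. A leaf is red if it is contained in $U^\circ$, and blue otherwise. Let
\[ Z=\bigcup_{T\text{ red}}T^\circ\setminus U^\circ . \]
Then $N^\circ\cap U^\circ=\emptyset$ for every blue node, and $N^\circ\subseteq U^\circ\cup Z$ for every red node.

\textbf{The set $Z$ is small.} Let $T$ be red. Any $x\notin E_U$ has $\|x-c_T\|_{Q_U}\ge1/2$, so
\[ |T\setminus E_U|\le4\gamma^2(s_T/s_U)^2|T| . \]
In particular $|T^\circ\cap E_U|\ge|T|/2$. The trimmed sets of one scale are disjoint, so the red certificates of one scale have total size at most $2|E_U|\le3|U|$. Summing over scales gives $|Z\setminus E_U|\le16\gamma^2|U|$. Also $U^\circ\subseteq E_U$ and $|E_U\setminus U^\circ|\le9\gamma|U|$. Hence $|Z|\le10\gamma|U|$.

\textbf{Errors are charged to $Z$.} Call an existing node $N$ \emph{bad} if $|N\cap Z|\ge0.4|N|$. The maximal bad nodes are disjoint, so the bad nodes cover at most $2.5|Z|\le25\gamma|U|$ points.

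Suppose $N$ and its parent $N'$ have different colors. Then $N^\circ\cap N'^\circ\subseteq Z$. The set $N'^\circ$ contains more than half of $N$, and $N^\circ$ contains at least $90\%$ of it. So $N$ is bad. In the same way, a red root that is not included in $M$ is bad. A blue root is never included in $M$, since at most $10\%$ of it lies in $U^\circ$.

Now take a point that lies in no bad node. All nodes containing it have the same color. The point is in $M$ exactly when this color is red, that is, exactly when its leaf is contained in $U^\circ$. This proves \eqref{eq:ind}.

\textbf{Conclusion.} By \eqref{eq:ind}, $|M\triangle U|\le26\gamma|U|$. If $M$ becomes a node, its core is a subset of $U$ of size at least $(1-26\gamma)|U|$, so $\sigma_{B_M}\le1.01s_U$. If it does not, some root $N\subseteq M$ has $|M\setminus N|\le\gamma|M|$, and so $|N\triangle U|\le28\gamma|U|$. This root is a leaf or was created at a scale at most $s_U$, so again $\sigma_{B_N}\le1.01s_U$.

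It remains to count the nodes of size at least $\beta n$. Call them big. At most $1/\beta$ of them have no big child, and fewer than that have two or more. A big node with exactly one big child has at least $\gamma\beta n$ points outside that child, and these sets of points are disjoint for different nodes. The total is at most $(2+1/\gamma)/\beta\le101/(\eps\beta)$.
\end{proof}

\section{Overall analysis of Algorithm~\ref{alg:main}}\label{sec:overall}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
We have $|\Ls|=O(n^2\log n)$. The loops over $r$ and $D$ have $O(\log(n/\gamma))$ iterations, and the loops are nested to constant depth. So the algorithm solves polynomially many convex programs of polynomial size. Lemma~\ref{lem:tree} shows that the output is a hierarchy with the stated cores.

Let $G$ be isolated. If $\sigma_G=0$, then $G$ lies in the leaf $N$ of points located at $\mu$. By \ref{I2}, this leaf contains no point of any $O_i$. So $|N\triangle G|\le\gamma m$ and $\sigma_{B_N}=0$.

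If $\sigma_G>0$, apply Lemma~\ref{lem:tree} to the certificate $T$ of Lemma~\ref{lem:survive}. We obtain a node with $|N\triangle G|\le24\gamma m+28\gamma|T|\le60\gamma m$ and $\sigma_{B_N}\le1.01\cdot32\sigma\le65\sigma_G$.
\end{proof}

\section{Flat clustering for nearly uniform weights}\label{sec:flat}

\begin{proof}[Proof of Corollary~\ref{cor:flat}]
Every component satisfies \eqref{eq:sep}. Let $G_j$ be the isolated set of component $j$, let $m_j=|G_j|\in[0.999\alpha n,1.901\alpha n]$, and let $N_j$ be its node from Theorem~\ref{thm:det}. Call a node \emph{large} if it has at least $0.98\alpha n$ points. The $N_j$ are large. They are also disjoint, since they cannot be nested. Put $c_N=\mu_{B_N}$ and $r_N=\sigma_{B_N}/(\gamma\sqrt\alpha)$.

The algorithm discards a large node $N$ if there are two disjoint large nodes $N'$, each with $r_{N'}\le r_N$ and $\|c_{N'}-c_N\|\le2r_N$. Then, for each maximal remaining large node $M$, it looks at the nodes $N\subseteq M$ with $|N|\ge(1-\eps)|M|$. It outputs the core with the smallest $\sigma_{B_N}$ among them.

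\textbf{A dichotomy.} Call a large node \emph{wide} if two true means lie within $r_N$ of $c_N$. Call it \emph{pure for $j$} if $|N\setminus G_j|\le35\gamma m_j$.

Suppose $N$ is not wide, and let $\mu_j$ be the true mean nearest to $c_N$. For $i\neq j$ we have $\|c_N-\mu_{G_j}\|\le\|c_N-\mu_j\|+4\sigma_j\le2\|c_N-\mu_i\|$. So Lemma~\ref{lem:ell} applies to $G_j$ at $c_N$. Each of the at most $1/\alpha$ other means is farther than $r_N$ from $c_N$, which gives $\sigma_{B_N}^2\tr Q^*\le8\gamma^2$. By \eqref{eq:leak},
\[ |N\setminus G_j|\le(\gamma+1/C)m_j+(8\gamma^2+30\gamma)|N| , \]
and so $N$ is pure for $j$.

Two large nodes that are pure for the same $j$ intersect, because $2(0.98\alpha n-35\gamma m_j)>m_j$. Large nodes that are pure for different indices cannot be nested, so they are disjoint.

\textbf{Which nodes remain.} If $N$ is wide because of $\mu_i$ and $\mu_j$, then $\sigma_i+\sigma_j\le2\sqrt\alpha\,r_N/C^2$. The nodes $N_i$ and $N_j$ then cause $N$ to be discarded.

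On the other hand, $r_{N_j}\le400\sigma_j/(\gamma\sqrt\alpha)$. Any large $N'$ with $r_{N'}\le r_{N_j}$ and $\|c_{N'}-c_{N_j}\|\le2r_{N_j}$ thus has
\[ \|c_{N'}-\mu_j\|+r_{N'}\le\frac{1600\,\sigma_j}{\gamma\sqrt\alpha}<\tfrac12\|\mu_i-\mu_j\|\qquad\text{for all }i\ne j . \]
So $N'$ is not wide and is pure for $j$. No two such nodes are disjoint, and hence $N_j$ remains.

There is therefore exactly one maximal remaining node $M_j$ for each $j$. It is pure for $j$ and contains $N_j$. We have $|N_j|\ge(1-60\gamma)m_j\ge(1-\eps)|M_j|$, so the output $B_j$ satisfies $\sigma_{B_j}\le\sigma_{B_{N_j}}\le260\sigma_j$. Also $|B_j\setminus G_j|\le35\gamma m_j$ and $|B_j|\ge(1-190\gamma)m_j$. These give $|B_j\triangle S_j|\le261\gamma m_j\le3\eps|S_j|$. The bound on the mean follows as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Optimality of the separation and the sample size}\label{sec:lower}

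\begin{proposition}\label{prop:lower}
Let $w,w'\in(0,1/8]$ and $\sigma,\sigma'>0$. There is a mixture consisting of a component $P_0$ of weight $w$ and covariance at most $\sigma^2I$, components $P_1,\dots,P_q$ of weight $w'$ and covariance at most $\sigma'^2I$, and one arbitrarily remote point mass, such that
\[ \|\mu_i-\mu_0\|\ge\frac18\Big(\frac{\sigma'}{\sqrt w}+\frac{\sigma}{\sqrt{w'}}\Big)\qquad(1\le i\le q), \]
and the following holds. Consider any algorithm that outputs $\poly(n)$ sets, even one that knows the mixture. With probability tending to $1$ as $n\to\infty$, every output set $N$ has $|N\triangle S_0|>|S_0|/2$.
\end{proposition}

\begin{proof}
Let $q=\lfloor1/(2w')\rfloor$, so that $qw'\in[1/4,1/2]$ and $q-1\ge1/(4w')$. Let $e_1,\dots,e_q$ be orthonormal. The remote point mass takes the leftover weight.

If $\sigma'/\sqrt w\ge\sigma/\sqrt{w'}$, let $P_0$ be the point mass at the origin. Put $p=w/(qw')\le\min(1/2,4w)$. Let $P_i$ equal $0$ with probability $p$ and $\sigma'e_i/\sqrt p$ otherwise. Its variance is at most $\sigma'^2$, and $\|\mu_i\|\ge\sigma'/(4\sqrt w)$.

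In the other case, let $P_i$ be the point mass at $\sigma\sqrt q\,e_i$, and let $P_0$ be uniform on these $q$ points. Its covariance is at most $\sigma^2I$, and $\|\mu_i-\mu_0\|=\sigma\sqrt{q-1}\ge\sigma/(2\sqrt{w'})$.

In both cases, given the data, the events $x\in S_0$ are independent with probabilities $\pi_x\le1/2$. Let $\Lambda=\sum_x\pi_x$, which is at least $wn/2$ with high probability. For a fixed set $N$, the size $|N\triangle S_0|$ is a sum of independent indicators with mean at least $\Lambda$. It is thus at least $0.8\Lambda$ except with probability $e^{-\Omega(\Lambda)}$. Likewise $|S_0|\le1.2\Lambda$. A union bound over the output sets completes the proof.
\end{proof}

\begin{remark}[Sample size]
Let $\alpha,\delta\le1/4$ and fix $\eps$. With $\lfloor1/\alpha\rfloor$ equally weighted point masses, $\Omega(\log(1/(\alpha\delta))/\alpha)$ samples are needed just to observe them all. This settles the case $d=O(\log(1/\alpha))$. For larger $d$, give weight $\alpha$ to $\mathcal N(\mu,I)$ with $\mu\sim\mathcal N(0,I)$, and put the remaining weight on a remote point. After $t$ labeled samples from this component, the posterior of $\mu$ is Gaussian with covariance $I/(t+1)$. If $t+1$ is below a small constant times $d$, every ball of radius $400$ has posterior mass at most $e^{-d}$. The $O(1/\alpha)$ cores of nodes of size at least $\alpha n/2$ then fail to locate $\mu$. So $\Omega(d/\alpha)$ samples are needed as well.
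\end{remark}

\appendix
\section{Omitted proofs from Section~\ref{sec:prelim}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
Let $n'=|X'|$ and $p=\lceil8/\beta\rceil\le9/\beta$. If $d\le p$, take $W=\R^d$. Otherwise start with $u\equiv1$ on $X'$. Let $M=\sum_xu_xxx^\top$, and let $W$ be its top $p$-dimensional eigenspace. While $\lambda_p(M)>8s^2n'$, do the following. Let $A$ be the inverse of $M$ on $W$ and zero on $W^\perp$, and put $\tau_x=x^\top Ax$. Multiply each nonzero $u_x$ by $1-\tau_x/\tau_{\max}$, where the maximum is over the support of $u$. Each iteration zeroes a weight, so there are at most $n'$ of them.

In each iteration $\sum_xu_x\tau_x=p$. Let $\bar x$ be the $u$-weighted mean of $B$. Then
\[ \sum_{x\in B}u_xxx^\top\preceq u(B)\bar x\bar x^\top+|B|s^2I . \]
The first term has rank at most one and is dominated by $M$, so its inner product with $A$ is at most $1$. Hence
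\[ \sum_{x\in B}u_x\tau_x\le1+\frac{p|B|}{8n'}\le\frac{p|B|}{4n'} . \]
So $B$ bears at most a $|B|/(4n')$ share of the weight removed, and $u(B)\ge3|B|/4$ at the end.

At that point, every unit vector $v\perp W$ satisfies $\sqrt{u(B)}\,|\ip cv|\le\sqrt{8s^2n'}+s\sqrt{|B|}$. This gives $\|\Proj_{W^\perp}c\|^2\le20s^2/\beta$. Finally, some $x\in B$ has $\|\Proj_W(x-c)\|^2\le9s^2/\beta$.
\end{proof}

For Lemma~\ref{lem:sample} we need a covariance bound without logarithmic factors. The proof is the barrier argument of \cite{BSS12,SV13,CSV17}.

\begin{lemma}\label{lem:barrier}
Let $z_1,\dots,z_N\in\R^d$ be independent with $\mathbb E\,z_tz_t^\top\preceq I$. Let $\beta\in(0,1)$ and $N\ge12d/\beta$. With probability at least $1-2e^{-\beta N/9}$, one can discard at most $\beta N$ of the vectors so that the rest satisfy $\sum z_tz_t^\top\preceq9NI$.
\end{lemma}

\begin{proof}
Let $\varphi=\beta/12$, $M=0$ and $\theta=d/\varphi$. We scan the vectors and maintain $R=(\theta I-M)^{-1}\succ0$ with $\tr R\le\varphi$. For the next vector $z$, let $h=4z^\top R^2z/\tr R^2$. Discard $z$ if $z^\top Rz>1/2$ or $h>1/\varphi$. By Markov's inequality, this has conditional probability at most $6\varphi$. Otherwise add $zz^\top$ to $M$ and $h$ to $\theta$.

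To check the invariant, let $R'=(R^{-1}+hI)^{-1}$. It commutes with $R$ and satisfies $R/2\preceq R'\preceq R$. Since $z^\top R'z\le1/2$, the new matrix is positive definite. By the Sherman--Morrison formula, its trace is at most
\[ \tr R'+2z^\top R^2z=\tr R-h\tr(RR')+\tfrac h2\tr R^2\le\tr R . \]
The increments of $\theta$ lie in $[0,1/\varphi]$ and have conditional mean at most $4$. By the Chernoff bound for adapted sequences, they sum to at most $8N$, and at most $12\varphi N$ vectors are discarded, except with probability $2e^{-\beta N/9}$. Then $M\preceq(d/\varphi+8N)I\preceq9NI$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Fix $j$ as in the statement, and let $\gamma'=\gamma/10$. For a clean sample $x\in S_i$, put $z_x=(x-\mu_i)/\sigma_i$, or $z_x=0$ if $\sigma_i=0$. Consider the following events, which concern only the clean samples.
\begin{enumerate}[label=(\alph*),leftmargin=*]
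\item For each $i$ with $w_i\ge w_j$, we have $\big||S_i|-w_in\big|\le\gamma'w_in$. Moreover, after discarding $\gamma'|S_i|$ points of $S_i$, the rest satisfy $\sum z_xz_x^\top\preceq9|S_i|I$.
\item After discarding $\gamma'w_jn$ points of the whole sample, the rest satisfy $\sum z_xz_x^\top\preceq9nI$.
\item At most $\gamma'w_jn$ points $x\in S_i$, counted over all $i\ne j$, have $|\ip{x-\mu_i}{\mu_i-\mu_j}|>\|\mu_i-\mu_j\|^2/(4C)$.
\end{enumerate}
For (a), use the Chernoff bound and Lemma~\ref{lem:barrier} with $\beta=\gamma'$. For (b), use Lemma~\ref{lem:barrier} with $\beta=\gamma'w_j$. For (c), Chebyshev's inequality and \eqref{eq:sep} show that each sample violates the bound with probability at most $16w_j/C^2$, and the Chernoff bound applies. At most $1/\alpha$ components have weight at least $\alpha$. So the total failure probability over all $j$ is $O(\alpha^{-2})e^{-\Omega(\gamma^2\alpha n)}\le\delta$.

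The adversary alters at most $\gamma'w_jn$ points. For $w_i\ge w_j$, let $G_i$ consist of the uncorrupted points retained in (a). Then $|G_i|\ge(1-3\gamma')w_in$, and $G_i$ has spread at most $4\sigma_i$ about $\mu_i$. Take $G=G_j$. We have $|S_j\setminus G|\le3\gamma'w_jn\le\gamma m$, $\ \sigma\le8\sigma_j$ and $\|\mu-\mu_j\|\le4\sigma_j$. By \eqref{eq:sep}, for $i\ne j$,
\[ \Delta_i\ge0.9\|\mu_i-\mu_j\|,\qquad\|\mu-\mu_j\|\le5\Delta_i/C^2,\qquad\sigma_i\le2\sqrt w\,\Delta_i/C^2 . \]
These bounds and \eqref{eq:sep} give \ref{I1}. They also give \ref{I4}, since $w_i\ge2w$ implies $w_i\ge w_j$.

Let $O_i$ consist of the uncorrupted points of $S_i$ that are not exceptional in (b) or (c). The sum in \ref{I3} is then at most $(4w/C^4)\cdot9nI\preceq(m/C^2)I$.

Finally, let $v$ be a unit vector parallel to $\mu_j-\mu$. Remove from each $O_i$ the points with $|\ip{x-\mu_i}v|>\Delta_i$. By \ref{I3}, there are at most $m/C^2$ of these in total. The remaining points satisfy
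\[ |\ip{x-\mu_i}{\mu_i-\mu}|\le\frac{\Delta_i^2}{3.24\,C}+\frac{5\Delta_i^2}{C^2}\le\frac{\Delta_i^2}C, \]
which is \ref{I2}. The number of points outside $G\cup\bigcup_iO_i$ is at most $6\gamma'w_jn+m/C^2\le\gamma m$.
\end{proof}

\end{document}
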